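# The Price of a Hole: Rademacher Complexity of Piecewise Predictors on Euclidean Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study predictors that cut $k$ holes out of the data space and use a separate function from a bounded class $\mathcal H$ in each hole. Suppose that $\mathcal H$ has Rademacher complexity at most $\sqrt{d_{\mathcal H}/m}$ at every sample size $m$. Dekel and Shamir proved that disjoint holes from a class of VC dimension $d_{\mathcal G}$ then give complexity $O(\sqrt{k(d_{\mathcal H}+d_{\mathcal G}\log m)/m})$. We show that their motivating case, disjoint Euclidean balls in $\mathbb R^n$, needs no logarithm. The worst-case complexity has order $\min\{1,\sqrt{k(d_{\mathcal H}+n)/m}\}$, with constants independent of the dimension and the radii. If the balls may cover each point of $\mathbb R^n$ up to $p\le k$ times, then $n$ is replaced by $n\log(2p)$, which is tight for $n\ge4$. For arbitrary VC classes of holes, we replace $\log m$ by $\log(2k)$. Our main tool is a new count of the partitions that balls induce on a finite set. It implies that unions of $k$ disjoint balls have VC dimension $\Theta(kn)$, whereas unrestricted unions are known to have VC dimension $\Theta(kn\log k)$ when $n\ge4$.

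## 1 Introduction

We consider the statistical cost of specializing a predictor to small regions of the data space. As an example, take a linear classifier in $\mathbb R^n$ that performs well except on a few clusters of inputs. The *hole punching* method of Dekel and Shamir [9] encloses each such cluster in a Euclidean ball and trains a new classifier inside it. With $k$ holes, the resulting predictor has order $kn$ parameters. Is its sample complexity also proportional to $kn$?

One way to approach the question is to count the subsets of the sample that each hole can capture. The main theorem of [9] pays $n\log m$ per hole, which is the order of this count on a logarithmic scale. Another way is to use the VC dimension of $k$-fold unions, which costs $n\log k$ per hole. When $n\ge4$ and the balls overlap freely, this second cost is unavoidable [8]. Neither approach uses the fact that the balls are disjoint in $\mathbb R^n$.

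In this paper, we show that the cost of a hole is governed by how much the holes overlap. If no point of $\mathbb R^n$ lies in more than $p$ balls, the Rademacher complexity of the piecewise class is

$$O\left(\sqrt{\frac{k\,\big(d_{\mathcal H}+n\log(2p)\big)}{m}}\right).$$

The local predictors need only satisfy the assumptions of [9]. We require no margin between balls, no bound on the ratio of their radii, and no condition on the data distribution. In the worst case over $\mathcal H$ and the sample, the bound is tight for disjoint balls in every dimension, and for every $p\le k$ when $n\ge4$, until it reaches the trivial value $1$.

The proof has a geometric part and a probabilistic part. The geometric part describes the partition of a sample by first sketching each ball coarsely. A short additional record then leaves each sample point with only $\mathrm{poly}(p)$ balls that could contain it. The probabilistic part is a chaining argument over unlabeled partitions. It applies to any VC class of holes, and so it also improves the theorem of [9] in its original generality.

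### 1.1 Related Work

The closest result is Theorem 1 of [9], which we recall in Sec. 3. It reduced the linear dependence on $k$ obtainable from [1, 4] to $\sqrt k$. Lauer [17] later obtained $\sqrt k$ bounds for piecewise smooth regression by decomposing covering numbers. That decomposition involves the growth function of the partitions on the whole sample, and thus retains a logarithm of $m$. The vector contraction inequality of Foster and Rakhlin [13] also gives a square-root dependence on the number of components, with additional logarithmic factors.

A second line of work concerns $k$-fold unions. Blumer et al. [6] bounded their VC dimension by $O(d_{\mathcal G}k\log k)$. Eisenstat and Angluin [12] showed that this is tight for abstract classes. Csikós, Mustafa and Kupavskii [8] showed that it is tight for halfspaces in dimension at least four, and they review the linear bounds known in lower dimensions. Recently, Bhusal et al. [5] recorded the consequences for unions of balls: VC dimension $\Theta(kn\log k)$ in high dimension, and distribution-free deviations of order $\sqrt{kn\log k/m}$. To our knowledge, an $O(kn)$ bound for disjoint balls with an absolute constant was not known, nor was the dependence on $p$.

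Our proofs borrow several classical ideas. Ball systems of bounded *ply*, and the volume bound for them, appear in Miller et al. [18]. Our dimension-free packing lemma is in the spirit of Rankin's bounds for large caps [19], and its proof uses Bang's choice of signs [3]. The coarse sketches use the farthest-first ordering of Gonzalez [14], much as net-trees do [15]. We select levels of a forest by a residue class, as in Baker's shifting technique [2]. We count acyclic orientations through their degrees, a classical device (see [16]). Random extraction and chaining follow Dudley [10]. The lower bounds are derived from [8] and from an adaptation of [12]. They are included to show that the upper bounds are tight.

## 2 Layouts and Piecewise Predictors

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown.

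Let $\mathcal X$ be the data space. For a class $\mathcal F$ and a sample $\mathbf x_1,\dots,\mathbf x_m$, write

$$\mathcal R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(\mathbf x_i),$$

where the $\sigma_i$ are independent uniform signs. As in [9], the local predictors form a class $\mathcal H$ of functions $\mathcal X\to[-1,1]$. We assume that for some $d_{\mathcal H}\ge1$,

$$\mathcal R_\ell(\mathcal H)\le\sqrt{d_{\mathcal H}/\ell}\quad\text{for every sample of every size }\ell\ge1. \tag{1}$$

A *layout* is a sequence $G=(G_1,\dots,G_k)$ of subsets of $\mathcal X$, called holes. Where holes overlap, the later one takes priority. Thus $\pi_G(\mathbf x)$ denotes the largest $j$ with $\mathbf x\in G_j$, and $\pi_G(\mathbf x)=0$ if there is none. For a family $\mathcal L$ of layouts, let $\mathcal H\otimes\mathcal L$ consist of the functions

$$\mathbf x\mapsto\sum_{j=1}^k h_j(\mathbf x)\,\mathbf 1[\pi_G(\mathbf x)=j],\qquad G\in\mathcal L,\quad h_1,\dots,h_k\in\mathcal H.$$

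When $\mathcal L$ consists of the disjoint $k$-tuples from a class $\mathcal G$, this is the class $\mathcal H\otimes^k\mathcal G$ of [9].

A sequence of closed balls in $\mathbb R^n$ has *ply at most $p$* if each point of $\mathbb R^n$ lies in at most $p$ of them. Let $\mathcal B_{n,k,p}$ be the family of all such layouts with $k$ balls. Disjoint balls correspond to $p=1$. The condition concerns all of $\mathbb R^n$, and not just the sample. If the centers lie in a closed convex data space, it suffices to check it there, because projecting a point onto that space does not increase its distance to any center.

Finally, the *pattern* of $G$ on points $\mathbf z_1,\dots,\mathbf z_\ell$ is the vector $(\pi_G(\mathbf z_1),\dots,\pi_G(\mathbf z_\ell))$, taken up to permutations of the nonzero labels. Let $\Pi_{\mathcal L}(\ell)$ be the largest number of patterns that $\mathcal L$ produces on $\ell$ points, with repetitions allowed. Ignoring the labels matters, since the labels alone could contribute $\log k!$ to the logarithm of the count.

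## 3 Sample Complexity Bounds

Fix a sample and define

$$\Lambda=\sup_{G\in\mathcal L}\sum_{j=1}^k\sqrt{|\{i:\pi_G(\mathbf x_i)=j\}|}\ \le\ \sqrt{km}.$$

For disjoint holes from a class of VC dimension at most $d_{\mathcal G}$, where $d_{\mathcal G}>2$, Theorem 1 of [9] states that

$$\mathcal R_m(\mathcal H\otimes^k\mathcal G)\le\frac{\Lambda\sqrt{d_{\mathcal H}}}{m}+8\sqrt{\frac{kd_{\mathcal G}\log m}{m}}. \tag{2}$$

When $\mathcal H$ is binary, standard VC composition bounds can exchange $\log m$ for $\log k$. Under assumption (1) alone, passing through the covering numbers of $\mathcal H$ can introduce further logarithms. We avoid these by chaining over the partitions only. For balls, we also remove the dependence on $\log k$.

**Theorem 1.** *Let $\mathcal H$ satisfy (1), and suppose that one of the following holds.*

*(a) $\mathcal L\subseteq\mathcal B_{n,k,p}$. In this case set $d=n$ and $q=p$.*

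*(b) All holes belong to a class of VC dimension at most $d_{\mathcal G}$, where $d_{\mathcal G}\ge1$. In this case set $d=d_{\mathcal G}$ and $q=k$.*

*Then, for every sample and every $\gamma\in(0,1]$,*

$$\mathcal R_m(\mathcal H\otimes\mathcal L)\le\frac{\Lambda\sqrt{d_{\mathcal H}}}{m}+4\gamma\sqrt{\frac{kd_{\mathcal H}}{m}}+C\sqrt{\frac{kd\log(2q/\gamma)}{m}}. \tag{3}$$

*In particular,*

$$\mathcal R_m(\mathcal H\otimes\mathcal L)\le5\sqrt{\frac{kd_{\mathcal H}}m}+C\sqrt{\frac{kd\log(2q)}m},$$

*and for disjoint balls the complexity is at most $C\sqrt{k(d_{\mathcal H}+n)/m}$.*

One can also keep the data-dependent term of (2) exactly as it is. With $\gamma=d_{\mathcal H}^{-1/2}$, the bound (3) becomes

$$\frac{\Lambda\sqrt{d_{\mathcal H}}}{m}+C\sqrt{\frac{kd\log(2qd_{\mathcal H})}{m}}.$$

Allowing an ambient predictor from $\mathcal H$ outside the holes only adds one region to the sum defining $\Lambda$ and replaces $k$ by $k+1$ (see Sec. B).

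Both parts of Theorem 1 have the correct worst-case order.

**Theorem 2.** *Let $d_{\mathcal H}\ge1$ and $k,m\ge1$.*

*(a) Suppose that $p=1$, or that $n\ge4$ and $p\le k$. There are a class $\mathcal H$ on $\mathbb R^n$ satisfying (1) and a sample such that*

$$\mathcal R_m(\mathcal H\otimes\mathcal B_{n,k,p})\ge c\min\Big\{1,\sqrt{k(d_{\mathcal H}+n\log(2p))/m}\Big\}.$$

*(b) For each integer $d_{\mathcal G}\ge3$, there are a data space, a class $\mathcal H$ satisfying (1), a class $\mathcal G$ of VC dimension at most $d_{\mathcal G}$, and a sample such that*

$$\mathcal R_m(\mathcal H\otimes^k\mathcal G)\ge c\min\Big\{1,\sqrt{k(d_{\mathcal H}+d_{\mathcal G}\log(2k))/m}\Big\}.$$

By part (b), disjointness and VC dimension alone cannot give the logarithm-free bound. The geometry of the holes has to be used.

## 4 Counting the Partitions Induced by Balls

Applying Sauer's lemma to each ball separately gives about $(m/n)^{kn}$ patterns. If every ball were confined in advance to its own $m/k$ sample points, the base would instead be $m/(kn)$. The next theorem recovers this smaller base, although the balls are free to move anywhere.

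**Theorem 3.** *For all positive integers $n,k,p,m$,*

$$\Pi_{\mathcal B_{n,k,p}}(m)\le(2p)^{Ckn}\Big(1+\frac{m}{kn}\Big)^{k(n+2)}.$$

There are two obstacles to proving this. First, volume arguments allow exponentially many balls near a point, which would lead to $kn^2$ in the exponent. We use the fact that at most $2p$ balls can be *very* near a point relative to their size, whatever the dimension. Second, that fact holds one scale at a time. A point can still be near a long sequence of balls with rapidly decreasing radii. We arrange the scales in a forest and record, at a $1/p$ fraction of its vertices, which larger balls actually capture sample points nearby.

**Corollary 4.** *Consider binary classifiers that use a layout from $\mathcal B_{n,k,p}$ and, in each of the $k+1$ resulting regions, a classifier from a class of VC dimension at most $d\ge1$. They have VC dimension at most $Ck(d+n\log(2p))$. Moreover, the unions of layouts in $\mathcal B_{n,k,p}$ have VC dimension $\Theta(kn\log(2p))$ if $p=1$, or if $n\ge4$ and $p\le k$.*

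In particular, affine classifiers with $k$ disjoint ball-shaped holes have VC dimension $\Theta(kn)$, which answers the question in the introduction for disjoint holes. All proofs are given in the supplementary material below.

## 5 Discussion

We determined the worst-case Rademacher complexity of piecewise predictors with disjoint ball-shaped holes, up to absolute constants. Each hole costs the complexity of its predictor plus the dimension of the space. When the holes overlap, the geometric cost is multiplied by at most the logarithm of their ply. For $n\ge4$, this describes the whole range between disjoint and unrestricted balls. It suggests that a hole-punching algorithm should limit the overlap of its holes as well as their number.

We have not optimized the constants, so (2) may be numerically smaller at moderate sample sizes. We also leave open the exact dependence on $p$ when $n\le3$.

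# Supplementary Material

We use Sauer's lemma in the following form: a class of VC dimension at most $d\ge1$ has at most $(e(1+\ell/d))^d$ traces on a set of $\ell\ge0$ points. Closed balls in $\mathbb R^n$ have VC dimension $n+1$ [11]. We prove Theorem 3 first, since Theorem 1 depends on it.

## A Proof of Theorem 3

Write $B(\mathbf c,r)$ for a closed ball, with $r=0$ allowed. Write $tB$ for the concentric ball with $t$ times the radius of $B$. We often use the following observation: if $B$ has radius at least $s>0$ and $\mathbf z\in B$, then $B$ contains a ball of radius $s$ that contains $\mathbf z$. To obtain it, contract $B$ towards $\mathbf z$.

### A.1 Two Geometric Lemmas

**Lemma 5.** *Consider balls of ply at most $p$, a point $\mathbf z\in\mathbb R^n$, and $s>0$. Among the balls of radius at least $s$:*

*(i) at most $p(a+2)^n$ are within distance $as$ of $\mathbf z$, for any $a\ge0$;*

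*(ii) at most $2p$ are within distance $\kappa s$ of $\mathbf z$, where $\kappa=\frac1{2(2p+1)^2}$.*

*Proof.* Normalize so that $\mathbf z=0$ and $s=1$. A ball of radius at least $1$ within distance $a$ of the origin contains a unit ball whose center has norm at most $1+a$. These unit balls have ply at most $p$ and lie in $B(0,a+2)$. Comparing volumes gives (i).

For (ii), suppose that there are $N=2p+1$ such unit balls, with centers satisfying $\|\mathbf c_i\|\le R=1+\kappa$. Choose signs $e_i$ that maximize the norm of $\mathbf w=\sum_ie_i\mathbf c_i$. The inequality $\|\mathbf w-2e_i\mathbf c_i\|\le\|\mathbf w\|$ gives

$$e_i\langle\mathbf w,\mathbf c_i\rangle\ge\|\mathbf c_i\|^2\quad\text{for every }i.$$

After negating all signs if necessary, at least $p+1$ of them are positive. Set $t=N^{-2}=2\kappa$. Whenever $e_i=1$,

$$\|t\mathbf w-\mathbf c_i\|^2\le t^2N^2R^2+(1-2t)\|\mathbf c_i\|^2\le(1-t)R^2=(1-2\kappa)(1+\kappa)^2\le1.$$

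Thus $t\mathbf w$ lies in $p+1$ balls, a contradiction. ∎

**Lemma 6.** *Let $X\subset\mathbb R^n$ have at most $m$ points, and let $0<\epsilon\le1/2$. There is a family $\mathcal D$ of at most $m(C/\epsilon^2)^{n+1}$ balls with the following property. For every ball $B$ that meets $X$, some $D\in\mathcal D$ satisfies*

$$B\cap X\subseteq D\qquad\text{and}\qquad(1-\epsilon)D\subseteq B.$$

We call such a $D$ a *sketch* of $B$.

*Proof.* Put each point of $X$ in $\mathcal D$ as a ball of radius zero. This handles the case $|B\cap X|=1$.

Order $X$ as $\mathbf y_1,\mathbf y_2,\dots$, each time choosing a point farthest from those already chosen. Let $\lambda_i$ be the distance from $\mathbf y_i$ to its predecessors, with $\lambda_1=\infty$. The sequence $\lambda_i$ is nonincreasing.

Suppose that $S=B\cap X$ has diameter $\delta=\|\mathbf a-\mathbf b\|>0$, where $\mathbf a,\mathbf b\in S$. Every point of $X$ is within $\delta/4$ of the prefix $\{\mathbf y_i:\lambda_i>\delta/4\}$. Choose such prefix points for $\mathbf a$ and for $\mathbf b$. Their distance lies in $[\delta/2,3\delta/2]$, so they are distinct. Let $\mathbf y_i$ be the later one, and assume by symmetry that it was chosen for $\mathbf a$. Then $i\ge2$, and $\lambda=\lambda_i$ satisfies

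$$\delta/4<\lambda\le3\delta/2,\qquad\|\mathbf a-\mathbf y_i\|\le\lambda.$$

In particular, the radius of $B$ is at least $\delta/2\ge\lambda/3$.

If the radius of $B$ is at most $16\lambda/\epsilon$, let $B(\mathbf c,s)=B$. Otherwise, let $B(\mathbf c,s)\subseteq B$ be a ball of radius $s=16\lambda/\epsilon$ that contains $\mathbf a$. In the latter case, $\delta<4\lambda=\epsilon s/4$. In both cases, therefore,

$$\lambda/3\le s\le16\lambda/\epsilon,\qquad\|\mathbf c-\mathbf y_i\|\le17\lambda/\epsilon,\qquad S\subseteq B(\mathbf c,(1+\epsilon/4)s).$$

Let $\theta=\epsilon\lambda/24$, so that $\theta\le\epsilon s/8$. Fix a $\theta$-net of $B(\mathbf y_i,17\lambda/\epsilon)$ with at most $(C/\epsilon^2)^n$ points, depending only on $i$. Let $\mathbf c'$ be a net point within $\theta$ of $\mathbf c$. Let $\rho$ be the least multiple of $\theta$ that is at least $(1+\epsilon/4)s+\theta$.

The ball $D=B(\mathbf c',\rho)$ contains $S$. Also $\rho\le(1+\epsilon/2)s$, so

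$$(1-\epsilon)\rho+\theta\le(1-\epsilon/2)s+\epsilon s/8\le s.$$

Hence $(1-\epsilon)D\subseteq B(\mathbf c,s)\subseteq B$. There are fewer than $m$ choices of $i$. Given $i$, there are at most $(C/\epsilon^2)^n$ choices of $\mathbf c'$ and $C/\epsilon^2$ choices of $\rho$. Add all of these balls to $\mathcal D$. ∎

### A.2 Encoding a Pattern

Let $X$ be the set of distinct sample points. Set

$$\epsilon=\frac\kappa4=\frac1{8(2p+1)^2},$$

and fix the family $\mathcal D$ of Lemma 6, together with an ordering of it.

Take a layout in $\mathcal B_{n,k,p}$. Discard the balls that miss $X$, and choose a sketch $D_j$ for each remaining ball $B_j$. Renumber the balls so that their sketches follow the ordering of $\mathcal D$, keeping the original priorities as a separate linear order. This does not change the pattern.

Let $S_j=B_j\cap X$, and let $\rho_j$ be the radius of $D_j$. The inclusion $(1-\epsilon)D_j\subseteq B_j$ shows that

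$$B_j\text{ has radius at least }\rho_j/2,\text{ and each point of }D_j\text{ is within }\epsilon\rho_j\text{ of }B_j. \tag{4}$$

We describe the pattern in four steps. In each step, we bound the number of possible records given the earlier ones. All ties are broken by index.

**Step 1: the sketches.** Record the multiset of sketches, which determines the sequence $(D_j)$. The number of possibilities is at most

$$\binom{|\mathcal D|+k}{k}\le\Big(e\Big(1+\frac{|\mathcal D|}k\Big)\Big)^k\le(2p)^{Ckn}\Big(1+\frac m{kn}\Big)^k, \tag{5}$$

where we used $1+|\mathcal D|/k\le n(C/\epsilon^2)^{n+1}(1+m/(kn))$. If $\rho_j=0$, then $S_j=D_j$ is now known. Let $J=\{j:\rho_j>0\}$.

**Step 2: interactions between scales.** For $v\in J$, define

$$N(v)=\{j\in J:\ \rho_v\le\rho_j<\rho_v/\epsilon,\ \ D_j\cap2D_v\ne\emptyset\},$$

$$F(v)=\{j\in J:\ \rho_j\ge\rho_v/\epsilon,\ \ S_j\cap2D_v\ne\emptyset\}.$$

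Step 1 determines $N(v)$, but it need not determine $F(v)$. We claim that for every $v\in J$ and $\mathbf x\in X$,

$$|N(v)|\le p8^n,\qquad|F(v)|\le2p,\qquad|\{j\in N(v):\mathbf x\in D_j\}|\le2p\lceil\log_2(1/\epsilon)\rceil. \tag{6}$$

Each bound follows from (4) and Lemma 5.

- For $j\in N(v)$, the ball $B_j$ has radius at least $s=\rho_v/2$. It is within $2\rho_v+\epsilon\rho_j\le6s$ of the center of $D_v$. Apply part (i).
- For $j\in F(v)$, the ball $B_j$ has radius at least $s=\rho_v/(2\epsilon)$. It is within $2\rho_v=\kappa s$ of the center of $D_v$. Apply part (ii).
- Cover $[\rho_v,\rho_v/\epsilon)$ by $\lceil\log_2(1/\epsilon)\rceil$ intervals of the form $[\rho,2\rho)$. If $\rho_j\in[\rho,2\rho)$ and $\mathbf x\in D_j$, then $B_j$ has radius at least $s=\rho/2$ and is within $2\epsilon\rho=\kappa s$ of $\mathbf x$. Apply part (ii) to each interval.

Next we define a forest on $J$. The parent $v'$ of $v$ is the index $j$ with the smallest $\rho_j$ among those satisfying $\rho_j\ge\rho_v/\epsilon$ and $D_j\cap2D_v\ne\emptyset$. If there is no such index, $v$ is a root. Radii strictly increase from child to parent, so this is a forest, and it is determined by Step 1.

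The ball $2D_v$ meets $D_{v'}$ and has diameter $4\rho_v\le\rho_{v'}$. Hence $2D_v\subseteq2D_{v'}$. Every $j\in F(v)$ is eligible to be the parent of $v$, because $S_j\subseteq D_j$. Such a $j$ therefore has $\rho_j\ge\rho_{v'}$, and $S_j$ meets $2D_{v'}$. It follows that

$$F(v)=\emptyset\ \text{ if $v$ is a root},\qquad F(v)\subseteq N(v')\cup F(v')\ \text{ otherwise}. \tag{7}$$

Some residue class modulo $p$ contains the depths of at most $k/p$ vertices. Take the first such class, and *mark* its vertices together with all roots. For a nonroot $v$, let $v^*$ be its nearest marked proper ancestor, which is at most $p$ steps away. Define

$$E(v)=F(v^*)\cup\bigcup_uN(u),$$

where $u$ ranges over the proper ancestors of $v$ up to and including $v^*$. For a root, set $E(v)=\emptyset$. Iterating (7) and using (6) gives

$$F(v)\subseteq E(v),\qquad|E(v)|\le M:=2p+p^28^n. \tag{8}$$

Now record $F(v)$ for each marked nonroot $v$, in order of increasing depth. When $v$ is reached, $E(v)$ is already known, and $F(v)$ is a subset of it with at most $2p$ elements. There are at most $(M+1)^{2p}$ choices for each of at most $k/p$ vertices. The number of possibilities in this step is thus at most

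$$(M+1)^{2k}\le(2p)^{Ckn}. \tag{9}$$

After this step, $E(v)$ is known for every $v\in J$.

**Step 3: the traces.** We assign a list $L(\mathbf x)\subseteq J$ to each $\mathbf x\in X$. If $\mathbf x$ lies in no $D_j$ with $j\in J$, the list is empty. Otherwise, let $v\in J$ minimize $\rho_v$ subject to $\mathbf x\in D_v$, and set

$$L(\mathbf x)=\{j\in N(v)\cup E(v):\mathbf x\in D_j\}.$$

These lists are determined by Steps 1 and 2.

Suppose that $\mathbf x\in S_j$ for some $j\in J$. Then $\mathbf x\in D_j$, so $\rho_j\ge\rho_v$. Also $\mathbf x\in S_j\cap2D_v$. Thus $j\in N(v)\cup F(v)$, and (8) shows that $j\in L(\mathbf x)$. On the other hand, (6) gives

$$|L(\mathbf x)|\le Q:=2p+2p(p+1)\lceil\log_2(1/\epsilon)\rceil\le(2p)^C.$$

Let $X_j=\{\mathbf x\in X:j\in L(\mathbf x)\}$. We have shown that $S_j=B_j\cap X_j$ and $\sum_{j\in J}|X_j|\le Qm$. Record each $S_j$ as the trace of a ball on the known set $X_j$. Apply Sauer's lemma, pad the product to $k$ factors with empty sets, and use the inequality of arithmetic and geometric means. The number of possibilities is at most

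$$\prod_{j\in J}\Big(e\Big(1+\frac{|X_j|}{n+1}\Big)\Big)^{n+1}\le\Big(e\Big(1+\frac{Qm}{k(n+1)}\Big)\Big)^{k(n+1)}\le(2p)^{Ckn}\Big(1+\frac m{kn}\Big)^{k(n+1)}. \tag{10}$$

**Step 4: the priorities.** All the sets $S_j$ are now known, including those with $j\notin J$. Form the graph that joins $i\ne j$ when $S_i\cap S_j\ne\emptyset$. By Lemma 5(i), a ball of positive radius meets at most $p3^n$ balls that are at least as large. A ball of radius zero meets at most $p$ balls. Charging each edge to its smaller ball shows that there are at most $kp3^n$ edges.

Orient each edge towards its endpoint of higher priority. This orientation is acyclic, and so it is determined by its outdegrees. Indeed, some vertex has outdegree zero, all of its edges point towards it, and we may delete it, update the outdegrees and repeat. Record the outdegrees. They are nonnegative integers with sum at most $kp3^n$, so the number of possibilities is at most

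$$\binom{kp3^n+k}{k}\le\big(e(1+p3^n)\big)^k\le(2p)^{Ckn}. \tag{11}$$

The balls containing a given sample point form a clique, and the orientation identifies the one with the highest priority. The four records therefore determine the pattern. Multiplying (5), (9), (10) and (11) proves Theorem 3. ∎

## B Proof of Theorem 1

In both cases of the theorem, the number of patterns satisfies

$$\Pi_{\mathcal L}(\ell)\le\big(K(1+\ell/V)\big)^V\quad\text{for all }\ell\ge1,\qquad\text{where }V\ge k,\ K\ge2. \tag{12}$$

In case (a), Theorem 3 gives this with $V=C_0kn$ and $K=2C_0p$, for an absolute constant $C_0\ge3$. In case (b), Sauer's lemma gives $\Pi_{\mathcal L}(\ell)\le(e(1+\ell/d_{\mathcal G}))^{kd_{\mathcal G}}$, so we may take $V=kd_{\mathcal G}$ and $K=ek$. It therefore suffices to deduce from (1) and (12) that

$$m\,\mathcal R_m(\mathcal H\otimes\mathcal L)\le\Lambda\sqrt{d_{\mathcal H}}+4\gamma\sqrt{kd_{\mathcal H}m}+C\sqrt{mV\log(K/\gamma)}. \tag{13}$$

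Let $P\subseteq\{0,\dots,k\}^m$ be the set of label vectors that $\mathcal L$ produces on the sample. Define the pseudometric

$$\Delta(\pi,\pi')=\min_\tau\frac1m\big|\{i:\pi'(i)\ne\tau(\pi(i))\}\big|,$$

where $\tau$ ranges over the permutations of $\{0,\dots,k\}$ that fix $0$.

**Lemma 7.** *Assume (12), and let $0<\eta\le1$. If $N$ elements of $P$ have pairwise distances greater than $\eta$, then $\log N\le2V\log(8K/\eta)$.*

*Proof.* Draw indices $I_1,\dots,I_\ell$ independently and uniformly from $\{1,\dots,m\}$. Fix $\pi,\pi'$ with $\Delta(\pi,\pi')>\eta$. Before draw $t$, choose a permutation $\tau_t$ fixing $0$ such that $\pi'(I_s)=\tau_t(\pi(I_s))$ for all $s<t$. Make this choice as a function of the past, and take the identity if no such permutation exists.

Call draw $t$ a *miss* if $\pi'(I_t)\ne\tau_t(\pi(I_t))$. Given the past, a miss has probability greater than $\eta$. The number $Z$ of misses therefore satisfies $\mathbb E\,2^{-Z}\le(1-\eta/2)^\ell$.

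Suppose that $\pi$ and $\pi'$ have the same pattern on all $\ell$ draws. Then a miss can occur only when $\pi(I_t)$ is a nonzero label that has not appeared before, so $Z\le k$. By Markov's inequality, the patterns agree with probability at most $2^ke^{-\eta\ell/2}$.

Take $\ell=\lceil2(2\log N+k)/\eta\rceil$. By a union bound over pairs, some choice of indices gives all $N$ elements different patterns. Hence $N\le\Pi_{\mathcal L}(\ell)$. With $u=(\log N)/V$, (12) yields

$$e^u\le K\Big(2+\frac{4u+2}\eta\Big)\le\frac{4K(1+u)}\eta\le\frac{8K}\eta\,e^{u/2},$$

which proves the lemma. ∎

We use a standard consequence of the bounded differences inequality [7, Secs. 2.5 and 6.1]. Let $W_1,\dots,W_N$ be functions of independent signs. Suppose that each depends on at most $r$ signs and changes by at most $b$ when one sign is flipped. Then

$$\mathbb E\max_aW_a\le\max_a\mathbb EW_a+b\sqrt{\tfrac12\,r\log N}. \tag{14}$$

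Define

$$\Phi(\pi)=\sum_{j=1}^k\ \sup_{h\in\mathcal H}\sum_{i:\pi(i)=j}\sigma_ih(\mathbf x_i).$$

Then $m\,\mathcal R_m(\mathcal H\otimes\mathcal L)=\mathbb E\max_{\pi\in P}\Phi(\pi)$, and $\Phi$ is unchanged by permuting the nonzero labels. By (1), $\mathbb E\Phi(\pi)\le\Lambda\sqrt{d_{\mathcal H}}$. Flipping one sign changes $\Phi(\pi)$ by at most $2$.

Suppose that $\Delta(\pi,\pi')\le\eta$. Relabel $\pi'$ so that the two vectors differ in at most $\eta m$ coordinates. Let $A_j$ and $A_j'$ be their sets of coordinates with label $j$. Then

$$\Phi(\pi)-\Phi(\pi')\le W_{\pi,\pi'}:=\sum_{j=1}^k\Big(\sup_h\sum_{i\in A_j\setminus A_j'}\sigma_ih(\mathbf x_i)+\sup_h\sum_{i\in A_j'\setminus A_j}(-\sigma_i)h(\mathbf x_i)\Big).$$

By (1), the symmetry of the signs and the Cauchy–Schwarz inequality,

$$\mathbb EW_{\pi,\pi'}\le\sqrt{d_{\mathcal H}}\sum_{j=1}^k\Big(\sqrt{|A_j\setminus A_j'|}+\sqrt{|A_j'\setminus A_j|}\Big)\le2\sqrt{kd_{\mathcal H}\eta m}.$$

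Moreover, $W_{\pi,\pi'}$ depends on at most $\eta m$ signs, and each of them changes it by at most $4$.

Set $\eta_t=\gamma^24^{-t}$. Let $P_t$ be a maximal subset of $P$ with pairwise distances greater than $\eta_t$. Link each element of $P_{t+1}$ to an element of $P_t$ within distance $\eta_t$. Applying (14), first to $\Phi$ and then to the links, gives

$$\mathbb E\max_{P_0}\Phi\le\Lambda\sqrt{d_{\mathcal H}}+\sqrt{2m\log|P_0|},$$

$$\mathbb E\max_{P_{t+1}}\Phi\le\mathbb E\max_{P_t}\Phi+\gamma2^{-t}\Big(2\sqrt{kd_{\mathcal H}m}+\sqrt{8m\log|P_{t+1}|}\Big).$$

Once $\eta_t<1/m$, the set $P_t$ represents every pattern, so $\max_{P_t}\Phi=\max_P\Phi$. By Lemma 7, $\log|P_t|\le C(t+1)V\log(K/\gamma)$. Summing over $t$ proves (13), and hence (3). The remaining claims follow by taking $\gamma=1$ and using $\Lambda\le\sqrt{km}$. ∎

To include an ambient predictor, prepend the set $\mathcal X$ to every layout. The new pattern is determined by the old one. The right side of (12) increases with $V$, so (12) holds for the new family with $2V\ge k+1$ in place of $V$. The same proof then applies with $k+1$ holes.

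## C Proofs of Corollary 4 and Theorem 2

### C.1 Proof of Corollary 4

Fix a pattern on $m$ points, with regions of sizes $m_0,\dots,m_k$, and let $U=(k+1)d$. The number of binary labelings available for this pattern is at most

$$\prod_{j=0}^k\big(e(1+m_j/d)\big)^d\le\big(e(1+m/U)\big)^U.$$

Suppose that the points are shattered. Combine this bound with (12), using the values of $V$ and $K$ from case (a), and apply $\log(1+u)\le\log4+u/4$. We obtain

$$m\log2\le V\log(4K)+U\log(4e)+m/2.$$

Since $\log2>1/2$, it follows that $m\le Ck(d+n\log(2p))$. Taking constant classifiers gives the upper bound for unions.

For the lower bound, we use Theorem 1 of [8]: for $n\ge4$, unions of $p$ halfspaces in $\mathbb R^n$ have VC dimension $\Omega(np\log p)$. On a finite set, the trace of a halfspace is also the trace of a sufficiently large ball. Thus, for $n\ge4$ and $p\ge2$, unions of $p$ balls shatter a set of at least $cnp\log(2p)$ points. The same holds for $p=1$ in every dimension, since one ball shatters $n+1$ points.

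Only finitely many balls are needed to shatter this set, so they all lie in a bounded region containing the set. Place $\lfloor k/p\rfloor\ge k/(2p)$ copies of the configuration in disjoint translates of that region. Use $p$ balls in each copy, and place any remaining balls disjointly elsewhere. The resulting layouts have ply at most $p$, and their unions shatter at least $ckn\log(2p)$ points. ∎

### C.2 Proof of Theorem 2

Suppose that a class $\mathcal F$ realizes every $\{0,1\}$-labeling of $N$ points. Let $N'=\min\{N,m\}$. Form a sample of size $m$ from $N'$ of these points, repeating each at least $m/(2N')$ times. By Khintchine's inequality, the positive part of a sum of $r$ signs has mean at least $c\sqrt r$. Hence

$$\mathcal R_m(\mathcal F)\ge c\min\{1,\sqrt{N/m}\}. \tag{15}$$

It is therefore enough to exhibit a large shattered set for each of the two terms, and to use the larger set.

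**The predictor term.** Let $b=\lfloor d_{\mathcal H}\rfloor$. Take $k$ disjoint balls and choose $b$ points in each. Partition $\mathbb R^n$ into $b$ cells, each containing one chosen point from every ball. Let $\mathcal H$ consist of all $\{0,1\}$-valued functions that are constant on cells. If a sample of size $\ell$ has $\ell_a$ points in cell $a$, then

$$\mathcal R_\ell(\mathcal H)\le\frac1\ell\sum_a\sqrt{\ell_a}\le\sqrt{b/\ell},$$

so (1) holds. With these fixed holes, the piecewise class shatters all $kb$ chosen points. The $k$ fixed balls form a class of VC dimension at most one, so this example serves both parts of the theorem.

**The hole term in part (a).** The class $\mathcal H$ above contains the constant $1$. Thus $\mathcal H\otimes\mathcal B_{n,k,p}$ contains the indicator of the union of every layout. Corollary 4 and (15) complete the proof of (a).

**The hole term in part (b).** Take $\mathcal H=\{1\}$. If $k$ is bounded by an absolute constant, it suffices to let $\mathcal G$ be all subsets of $d_{\mathcal G}$ points. For large $k$, we adapt the random construction of [12].

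Let $t=\lfloor(\log k)/10\rfloor$ and $N=kt$. Draw $N8^t$ independent uniform $t$-element subsets of $\{1,\dots,N\}$. The probability that two draws share three points is at most

$$(N8^t)^2\,t^6/N^3=64^tt^6/N=o(1).$$

A fixed set of size at least $N/4$ contains a given draw with probability at least $(1/4-t/N)^t\ge8^{-t}$. The probability that some such set contains no draw is therefore at most $2^Ne^{-N}=o(1)$. Fix an outcome that avoids both events, and let $\mathcal G_0$ consist of the draws and the empty set.

The class $\mathcal G_0$ has VC dimension at most three, because shattering four points would require two distinct members that share three points. From any $T\subseteq\{1,\dots,N\}$, we can greedily remove disjoint members of $\mathcal G_0$ until fewer than $N/4$ points remain. This uses at most $N/t=k$ members. Thus every subset is within Hamming distance $N/4$ of a union of $k$ disjoint members, with empty members allowed.

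By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. There are consequently at least $e^{N/8}$ such unions, and Sauer's lemma shows that they shatter at least $cN$ points.

Finally, take $\lfloor d_{\mathcal G}/3\rfloor$ disjoint copies of this set system. Let $\mathcal G$ consist of the unions of one member from each copy. Its VC dimension is at most $d_{\mathcal G}$. Disjoint $k$-tuples can be chosen independently in the copies and combined coordinate by coordinate. Hence $\mathcal H\otimes^k\mathcal G$ shatters at least $ckd_{\mathcal G}\log(2k)$ points, and (15) completes the proof of (b). ∎
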